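# Worst-Case Sizes of t-Close Equivalence Classes over Multiple Numerical Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanitization by t-closeness divides the rows of a table into classes that resemble the whole table in every sensitive attribute, and these classes should be small. The method of Bagai, Weber and Gowda allows $d$ numerical sensitive attributes with separate thresholds, but it may return the whole table as one class, and its time bound is exponential in $d$. We give a deterministic method, using $O(dN^5)$ real arithmetic operations on $N$ rows, whose class sizes are bounded in terms of the thresholds alone. For a common threshold $t\le 1/2$ on the earth mover's distance, we show that the best class size that can be guaranteed for all tables has order $1/t$ for $d\le2$, order $\sqrt{d\log(2/(dt^2))}/t$ for $3\le d\le t^{-2}$, and order $\log(2dt^2)/t^2$ for $d\ge t^{-2}$. Our method attains these orders. For thresholds $t_1\le\dots\le t_d\le1/2$, our upper and lower bounds agree up to a constant factor when $d\le2$ or $t_3/t_2$ is bounded, and up to a factor $O(\sqrt{\log(1/t_2)})$ otherwise.

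**Keywords.** Data Privacy, t-Closeness, Earth Mover's Distance, Discrepancy

## 1 Introduction

Deleting names from a table does not hide the people it describes, since quasi identifiers such as age and postal code can often single them out. A publisher therefore groups the rows into *equivalence classes* and coarsens the quasi identifiers until the rows of a class look alike. An adversary can still locate a person's class. The t-closeness principle of Li et al. [13] limits what this reveals: within each class, a sensitive attribute must be distributed nearly as it is in the whole table.

The principle is trivially met by one class holding every row, but such a release says nothing about how sensitive values depend on quasi identifiers. Bagai et al. [1, Section 2.4] accordingly pose the task of making the classes as small, and so as numerous, as the privacy budgets permit. We study how small they can always be made.

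### 1.1 Related Work

For one attribute, Cao et al. [4] build classes by drawing rows from buckets of sensitive values. Soria-Comas et al. [18] show that, in a large table with distinct values, about $1/(2t)$ rows per class suffice when the class size divides the table size, and about $1/(4t)$ are needed. Liang and Yuan [14] prove that finding the cheapest t-close partition of a given table is NP-hard.

Several attributes are treated by Wang et al. [22], Gowda and Bagai [9], and Bagai et al. [1], whose model we adopt. The main theorem of [1], Theorem 20, bounds the distances of any class that takes an exactly proportional share of each fragment of the space of sensitive values. The number of classes produced is the greatest common divisor of the fragments' row counts. Thus, if the number of rows is prime and some single row is not already t-close, the output is one class. We know of no bound for these methods that limits class size in terms of the budgets alone.

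The closest mathematical work concerns the discrepancy of $d$ permutations of $n$ elements; see Bansal and Nikolov [2]. For $d\le 2$, some two-colouring balances all prefixes to within 1 [20]. Spencer et al. [21] obtain $O(\sqrt d\log n)$ in general, which with repeated halving [16] gives classes of size $O(\sqrt d\log(d/t)/t)$ for a common budget $t$. Newman et al. [17] give three permutations that force imbalance $\Omega(\log n)$.

The earth mover's distance, however, measures the *mean* imbalance of the prefixes, separately in each order. For the root-mean-square imbalance taken over all orders together, the bound $O(\sqrt{d\log n})$ is known [8, 10, 21], and Franks [8] proves a lower bound $\Omega(\sqrt{\log n})$ for six permutations. The former does not control each order. The latter does not bound the mean from below, and does not grow with $d$.

### 1.2 Our Contribution and Paper Organization

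We replace exact proportionality by approximate halving. For budgets $t_1\le\dots\le t_d\le 1/2$, let $K$ be the smallest class size that can be guaranteed for every table. We define an easily computed function $\kappa$ and prove that, for absolute constants $c,C>0$,

$$c\max\{1/t_1,\ \kappa(t_3,\dots,t_d)\}\ \le\ K\ \le\ C\max\{1/t_1,\ \kappa(t_2,\dots,t_d)\}.$$

The two sides have the same order whenever $t_3/t_2$ is bounded. For $d\le2$ we show that $K$ has order $1/t_1$. For a common budget $t\le1/2$, this determines $K$ up to absolute constants for all $d$:

$$K\asymp\begin{cases}1/t & d\le2,\\ \sqrt{d\log(2/(dt^2))}\,/\,t & 3\le d\le t^{-2},\\ \log(2dt^2)/t^2 & d\ge t^{-2}.\end{cases}\tag{1}$$

The upper bound is achieved with $O(dN^5)$ real arithmetic operations. The lower bound holds in a strong form: in our tables, not even one class below the stated size is t-close. These results concern class size in the worst case. We do not optimize the generalization of quasi identifiers in a particular table.

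Section 2 sets up notation and defines $\kappa$. Section 3 gives the method, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Mathematical Preliminaries

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. We write $\log$ for the logarithm to base 2.

### 2.1 The Earth Mover's Distance

Let $T$ be a table with $N$ rows. Sensitive attribute $a\in\{1,\dots,d\}$ has an ordered domain of $m_a$ values, and rows may share values.

**Definition 1 (Prefix Sums).** For a real function $\sigma$ on the rows, $D_a\sigma$ is the $(m_a-1)$-vector whose entry $D_a\sigma[j]$ is the sum of $\sigma$ over the rows holding one of the $j$ smallest values of attribute $a$.

For such vectors, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the *mean*, the *root mean square* and the maximum of the absolute entries. Thus $\|\cdot\|_1\le\|\cdot\|_2\le\|\cdot\|_\infty$. All three are zero if $m_a=1$. The earth mover's distance of [1, Definition 2] between nonempty sets of rows $E$ and $F$ is

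$$\delta_a(E,F)=\left\|D_a\left(\frac{\mathbf 1_E}{|E|}-\frac{\mathbf 1_F}{|F|}\right)\right\|_1 .$$

It satisfies the triangle inequality.

### 2.2 The t-Closeness Principle

Throughout, $\mathbf t=(t_1,\dots,t_d)$ is a list of budgets with $0<t_1\le\dots\le t_d\le1/2$. Section 3 does not use the bound $1/2$.

**Definition 2 (Closeness and Guaranteed Size).** A class $E$ is $\mathbf t$-*close* if $\delta_a(E,T)\le t_a$ for all $a$. We let $K(\mathbf t)$ be the least $K$ such that every table, over any domains, can be partitioned into $\mathbf t$-close classes of at most $K$ rows each.

### 2.3 Adequate Sizes

**Definition 3 (Adequacy).** A real number $k\ge1$ is *adequate* for a finite list $\mathbf u$ of positive numbers if

$$\sum_{a:\ ku_a^2\le2^{1-\ell}}\frac{\ell}{(ku_a)^2}\le1\quad\text{for every integer }\ell\ge1,\tag{A}$$

and

$$\sum_a \exp(-ku_a^2)\le k.\tag{B}$$

The least adequate integer is denoted $\kappa(\mathbf u)$.

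All sufficiently large $k$ are adequate, and the empty list has $\kappa=1$.

**Proposition 4.** *Let $k$ be adequate for $\mathbf u$.*

1. *We have $ku_a\ge1$ for all $a$.*
2. *Every $k'\ge k$ is adequate for every sublist of $\mathbf u$.*
3. *For $\gamma\ge1$, the number $\gamma k$ is adequate for $\mathbf u/\sqrt\gamma$.*
4. *If $k$ is also adequate for $\mathbf u'$, then $2k$ is adequate for the concatenation of $\mathbf u$ and $\mathbf u'$.*

*Proof.* If $ku_a^2\le1$, part 1 follows from (A) with $\ell=1$. Otherwise $(ku_a)^2>k\ge1$. Increasing $k$ or deleting entries only removes or decreases terms, which gives part 2. In part 3, the products $ku_a^2$ are unchanged and the products $ku_a$ do not decrease. In part 4, each list contributes at most $1/4$ to (A) and at most $k$ to (B). □

Let $\varphi(y)=\sqrt{y\log(2/y)}$ for $0<y\le1$, and $\varphi(y)=\log(2y)$ for $y\ge1$.

**Proposition 5.** *If $\mathbf u$ consists of $q\ge1$ copies of $t\le1/2$, then $\kappa(\mathbf u)\asymp\varphi(qt^2)/t^2$.*

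*Proof.* Put $x=kt^2$ and $y=qt^2$. Condition (A) says that $x>1$ or $y(1+\lfloor\log(1/x)\rfloor)\le x^2$. Condition (B) says that $y\le xe^x$.

Let $y\le1$. Then $x=\varphi(y)$ satisfies both conditions, since $\varphi(y)\ge\sqrt y\ge y$. Conversely, suppose (A) holds. Either $x\ge y^{1/4}\ge c\varphi(y)$, or $x<y^{1/4}$ and $x^2\ge y\max\{1,\frac14\log(1/y)\}\ge c\varphi(y)^2$.

Let $y\ge1$. Then $x=2+\ln y$ satisfies both conditions. Conversely, (A) forces $x\ge1$, and (B) forces $2x\ge\ln y$.

The exhibited values of $k$ are at least 1, so rounding them up costs at most a factor 2. □

### 2.4 Three Known Results

A *constraint* in $\mathbb R^w$ is a pair $(v,\lambda)$ with $v\in\mathbb R^w$ and $\lambda\ge0$. Its *cost* is $\exp(-\lambda^2/16)$. We write $|v|$ for Euclidean length. The first result is a deterministic form of the partial colouring lemma of Lovett and Meka [15]. It is Theorem 1 of Levy et al. [11], applied to the vectors $\pm v/|v|$ with zero vectors omitted.

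**Theorem 6 ([11]).** *There is an absolute constant $C_0$ with the following property. Given $w\ge32$, a point $x\in[-1,1]^w$, and $q$ constraints of total cost at most $w/64$, a deterministic algorithm finds in $O(w^4q)$ operations a vector $y$ such that:*

- *$x+y\in[-1,1]^w$, and at least $w/2$ of its coordinates are $\pm1$; and*
- *$|v\cdot y|\le C_0\lambda|v|$ for each constraint $(v,\lambda)$.*

We say that $y$ *obeys* a constraint if the last inequality holds. The second result is Burkholder's inequality [3], with the constant found by Cox [5].

**Theorem 7 ([3, 5]).** *If $Z_0,\dots,Z_L$ is a real martingale and $\lambda>0$, then*
$$\lambda\Pr\Big[\sum_{i=1}^L(Z_i-Z_{i-1})^2\ge\lambda^2\Big]\le\sqrt e\ \mathbb E|Z_L|.$$

The third is Erdős's Littlewood–Offord bound, rescaled for our use.

**Theorem 8 ([6]).** *Let $y_1,\dots,y_s$ be reals of absolute value at least $1/4$. The sum of a uniformly random subset of them lies in any given half-open interval of length $1/4$ with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le\min\{1/2,1/\sqrt s\}$.*

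## 3 Our Method

The method halves the table repeatedly, a standard way to turn balanced colourings into small samples [16]. The main work is to make one halving respect all the budgets at once.

Let $S$ be a set of $n\ge2$ rows. A *halving* is a function $\chi:S\to\{-1,1\}$, extended by zero outside $S$, whose sum $\varepsilon$ lies in $\{-1,0,1\}$. Its halves $S^\pm=\chi^{-1}(\pm1)$ satisfy

$$\frac{\mathbf 1_{S^\pm}}{|S^\pm|}-\frac{\mathbf 1_S}{n}=\pm\frac{\chi-(\varepsilon/n)\mathbf 1_S}{n\pm\varepsilon}.$$

Therefore

$$\delta_a(S^\pm,S)\le\frac{2(\|D_a\chi\|_1+1)}{n}.\tag{2}$$

To *pair $S$ by attribute $a$*, sort it by that attribute, breaking ties arbitrarily, and pair the first row with the second, the third with the fourth, and so on. A colouring that gives opposite signs within every pair is a halving with $\|D_a\chi\|_\infty\le1$. The classical argument for two permutations [20] now gives the following.

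**Proposition 9.** *If $d\le2$, there is a halving with $\delta_a(S^\pm,S)\le4/n$ for all $a$.*

*Proof.* Pair $S$ by each attribute. A union of at most two matchings is a bipartite graph. Colour it properly and apply (2). □

### 3.1 Halving with Many Attributes

Let $d\ge3$, and suppose $n$ is adequate for $(u_2,\dots,u_d)$. Pair $S$ by attribute 1. For a vector $x$ indexed by some of the pairs, let $\tilde x$ equal $x_i$ on the first row of pair $i$, equal $-x_i$ on its second row, and vanish on all other rows. We move $x$ from zero to a vector of signs in phases. Pair $i$ is *live* while $|x_i|<1$.

The next lemma describes the accuracy that one attribute can buy with an allowance $\theta$ of cost. It adapts the dyadic argument of Spencer et al. [21].

**Lemma 10.** *Suppose $w\ge1$ pairs are live, $2w\le M$, and $0<\theta\le M$. For any attribute $a$, there are at most $4w$ constraints, of total cost at most $2\theta$, such that every $y\in\mathbb R^w$ obeying them satisfies*

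$$\|D_a\tilde y\|_\infty^2\le\begin{cases}CM/\theta&\text{if }\theta\ge1,\\ CM(1+\ln(1/\theta))&\text{if }\theta<1.\end{cases}$$

*Proof.* Put $\theta'=\max\{\theta,1\}$ and $\eta=\ln(\theta'/\theta)$. Choose the integer $h\ge0$ with $M/\theta'\le2^h<2M/\theta'$. Sort the $2w$ live rows by attribute $a$. For each level $i=0,\dots,h$, cut this list into consecutive runs of length $2^{h-i}$, ignoring an incomplete last run. There are at most $2^i\theta'$ runs at level $i$, and at most $4w$ altogether.

The sum of $\tilde y$ over a run at level $i$ has the form $v\cdot y$, where $v$ has entries in $\{-1,0,1\}$ and $|v|^2\le2^{h-i}$. Impose the constraint $(v,4\sqrt{2i+\eta})$. The total cost is at most $\theta'e^{-\eta}\sum_{i\ge0}(2/e^2)^i\le2\theta$.

Each entry of $D_a\tilde y$ is the sum of $\tilde y$ over a prefix of the list. A prefix is a disjoint union of runs of level 0 and at most one run of each other level. If $\theta\ge1$, then $\eta=0$ and the runs of level 0 have sum zero. If $\theta<1$, there is at most one run of level 0. In both cases,

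$$\|D_a\tilde y\|_\infty\le4C_0\sum_{i\ge0}2^{(h-i)/2}\sqrt{2i+\eta}\le C\sqrt{2^h(1+\eta)}.\qquad□$$

We now divide the available cost among attributes $2,\dots,d$. Put

$$\Gamma=2^{12},\qquad M_\ell=2^{1-\ell}n,\qquad V_a=\Gamma(nu_a)^2.$$

Let $L_a$ be the number of integers $\ell\ge1$ with $M_\ell\ge V_a$.

**Definition 11 (Allowances).** Attribute $a\ge2$ is *tight* at scale $\ell\ge1$ if $\ell\le L_a$, and *loose* otherwise. Its *allowance* is

$$\theta_{a,\ell}=\begin{cases}(M_\ell/V_a)\sqrt{\ell L_a}&\text{if it is tight},\\ (M_\ell/V_a)\exp(-nu_a^2)&\text{if it is loose}.\end{cases}$$

Tight attributes have allowance at least 1, and loose ones have allowance below 1.

**Lemma 12.** *For every $\ell\ge1$, we have $\sum_{a\ge2}\theta_{a,\ell}\le4M_\ell/\Gamma$.*

*Proof.* Let $W_i=\sum_{a:L_a\ge i}1/V_a$. Since $L_a\ge i$ implies $nu_a^2\le2^{1-i}$, condition (A) gives $W_i\le1/(\Gamma i)$. Summation by parts yields

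$$\sum_{a:L_a\ge\ell}\frac{\sqrt{L_a}}{V_a}=\sqrt\ell\,W_\ell+\sum_{i>\ell}(\sqrt i-\sqrt{i-1})W_i\le\frac1\Gamma\left(\frac1{\sqrt\ell}+\int_\ell^\infty\frac{dx}{2x^{3/2}}\right)=\frac{2}{\Gamma\sqrt\ell}.$$

So the tight allowances total at most $2M_\ell/\Gamma$.

The loose allowances total at most $(M_\ell/\Gamma)\sum_a\exp(-nu_a^2)/(nu_a)^2$. In this sum, the terms with $nu_a^2\le1$ total at most 1 by (A). The other terms have $(nu_a)^2>n$, and total at most 1 by (B). □

Adding up the errors of the phases would lose a factor. Larsen [10] avoids this, for a single Euclidean norm, by keeping the cross term between old and new error nonpositive. We instead force that term to vanish for every tight attribute.

HALVE$(S,u_2,\dots,u_d)$

1. Pair $S$ by attribute 1, and set $x\leftarrow0$.
2. **While** the number $w$ of live pairs is at least 32:
   - Let $\ell$ satisfy $M_\ell/2<2w\le M_\ell$.
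   - For each $a\ge2$, take the constraints of Lemma 10 with $M=M_\ell$ and $\theta=\theta_{a,\ell}$.
   - For each tight $a$, add the constraint $(v,0)$ defined by $v\cdot y=(D_a\tilde x)\cdot(D_a\tilde y)$.
   - Apply Theorem 6 to the live coordinates, and set $x\leftarrow x+y$.
3. Round the remaining live coordinates to signs, and **return** $\chi=\tilde x$, giving any unpaired row the sign $+1$.

**Theorem 13.** *There is an absolute constant $C_1\ge1$ such that, if $n$ is adequate for $(u_2,\dots,u_d)$, then HALVE returns a halving with $\delta_1(S^\pm,S)\le4/n$ and $\delta_a(S^\pm,S)\le C_1u_a$ for all $a\ge2$.*

*Proof.* Lemma 12 shows that $\theta_{a,\ell}\le M_\ell$, as Lemma 10 requires. The added constraint of a tight attribute costs $1\le\theta_{a,\ell}$. The total cost in a phase is therefore at most

$$3\sum_a\theta_{a,\ell}\le12M_\ell/\Gamma<48w/\Gamma<w/64,$$

so Theorem 6 applies. Each phase at least halves $w$, so $\ell$ strictly increases. The claim for attribute 1 follows from the pairing and (2).

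Fix $a\ge2$. The phases in which it is tight come first. In each of them, $D_a\tilde y$ is orthogonal to the current $D_a\tilde x$. At the end of these phases, Pythagoras' theorem and Lemma 10 give

$$\|D_a\tilde x\|_2^2\le C\sum_{\ell=1}^{L_a}\frac{V_a}{\sqrt{\ell L_a}}\le2CV_a.$$

A loose phase increases $\|D_a\tilde x\|_2$ by at most

$$C\sqrt{M_\ell\,(1+\ln(V_a/M_\ell))}+C\sqrt{M_\ell\,nu_a^2}.$$

Over the loose scales, the ratios $V_a/M_\ell$ exceed 1 and double at each step. Hence the first terms total at most $C\sqrt{V_a}$. The second terms total at most $Cnu_a$, since $\sum_\ell\sqrt{M_\ell}\le C\sqrt n$.

Line 3 changes each prefix sum by at most 65, and $nu_a\ge1$ by Proposition 4. Thus $\|D_a\chi\|_1+1\le Cnu_a$, and (2) finishes the proof. □

### 3.2 Generating Equivalence Classes

Let $k_0=\kappa(t_2,\dots,t_d)$, and let the integer $k\le N$ be the desired class size.

BUILD-CLASSES$(T,\mathbf t,k)$

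1. Let $h\ge0$ be the integer with $k\le N/2^h<2k$, and start from the partition $\{T\}$.
2. **Repeat** $h$ times: replace every part $S$ by its two halves. Use Proposition 9 if $d\le2$, and otherwise use HALVE with $u_a=t_a\sqrt{k_0/|S|}$.
3. **Return** the parts.

**Theorem 14.** *Suppose $4/t_1\le k\le N$ and, if $d\ge3$, also $k\ge6C_1^2\,\kappa(t_2,\dots,t_d)$. Then BUILD-CLASSES partitions any table of $N$ rows into $\mathbf t$-close classes whose sizes lie between $k$ and $2k$ and differ by at most one.*

*Proof.* After $j$ rounds, every part has $\lfloor N/2^j\rfloor$ or $\lceil N/2^j\rceil$ rows, which proves the claim about sizes. A part that is split in the $i$-th round from the end has $n\ge2^ik$ rows. By the triangle inequality, each final class $E$ satisfies

$$\delta_1(E,T)\le\sum_{i\ge1}\frac4{2^ik}=\frac4k\le t_1.$$

If $d=2$, the same bound holds for attribute 2.

If $d\ge3$, Proposition 4 shows that $n$ is adequate for the list passed to HALVE. So Theorem 13 gives, for $a\ge2$,

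$$\delta_a(E,T)\le C_1t_a\sqrt{k_0/k}\,\sum_{i\ge1}2^{-i/2}\le t_a,$$

because the series sums to $1+\sqrt2<\sqrt6$. □

For example, take two attributes with budgets at least $0.1$. Every table of at least 40 rows is then divided into $\mathbf t$-close classes of 40 to 80 rows, whatever its values and however its row count factors.

### 3.3 Complexity of Our Method

We assume each value is given by its rank in its domain. As in [11], we count operations on real numbers, with an eigendecomposition taking cubic time.

A phase of HALVE has $O(dw)$ constraints. They can be formed in $O(dn^2)$ operations, since each vector of prefix sums involved consists of at most $n+1$ constant stretches. Theorem 6 then takes $O(dw^5)$ operations. Summing over phases gives $O(dn^5)$ for one halving, and summing over parts gives $O(dN^5)$ for BUILD-CLASSES.

Finding $k_0$ is cheaper. Only candidates $k\le N$ matter. Once a candidate passes (A) for $\ell=1$, we have $kt_a^2\ge1/k$ for all $a\ge2$, so only $\ell\le1+\log k$ need be checked.

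For $d\le2$, the rows are sorted once and each round takes linear time, for a total of $O(N\log N)$.

## 4 Lower Bounds on Class Size

**Definition 15 (Samples and Resistance).** A *sample* of size $\mu\ge1$ is a nonnegative integer function $f$ on the rows with sum $\mu$. Its *error* is $\sigma=f-\mu/N$, and it is $\mathbf t$-close if $\|D_a\sigma\|_1\le\mu t_a$ for all $a$. For a positive integer $k$, a table is $k$-*resistant* if no sample of size at most $k$ is $\mathbf t$-close.

Repeating every row of a $k$-resistant table equally often gives arbitrarily large tables in which each $\mathbf t$-close class has more than $k$ rows. Multiplying $f$ by $\lfloor k/\mu\rfloor$ preserves closeness, so to prove resistance we may assume $k/2<\mu\le k$. Every error has sum zero. Attributes not mentioned in a construction are filled in arbitrarily.

**Proposition 16.** *If $k<1/(4t_1)$, there is a $k$-resistant table.*

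*Proof.* Take $2k$ rows, and let attribute 1 be binary, with its lower value in exactly one row. The single entry of $D_1\sigma$ is an integer minus $\mu/(2k)$, and $\mu/(2k)\in(1/4,1/2]$. Hence $\|D_1\sigma\|_1\ge1/4>\mu t_1$. □

We next show that each of (A) and (B) is necessary for the list $(t_3,\dots,t_d)$, up to a constant factor in $k$.

### 4.1 Spreading Selections

Our tables will contain many groups of rows, each forcing its own rounding errors. We combine the groups so that these errors cannot cancel in most combinations.

**Definition 17 (Spreading).** Let $J_1,\dots,J_B$ be nonempty subsets of $\{1,\dots,r\}$, with repetitions allowed. A choice of subsets $I_b\subseteq J_b$ is *spreading* if, for every $y\in\mathbb R^r$ with all $|y_j|\ge1/4$, at least $B/4$ indices $b$ satisfy

$$\Big|\sum_{j\in I_b}y_j\Big|>\frac{\sqrt{|J_b|}}{32}.\tag{3}$$

For $B=r=1$, the choice $I_1=\{1\}$ is spreading. In the next proof, a vertex argument in the style of sample compression [7] reduces all real vectors $y$ to finitely many cases.

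**Lemma 18.** *If $B\ge256r$, a spreading choice exists.*

*Proof.* Choose the $I_b$ uniformly and independently. Call $b$ *small* for $y$ if (3) fails. Fix $y$ with all $|y_j|\ge1/4$, and put $s=|J_b|$. The sums violating (3) are covered by $\lfloor\sqrt s/4\rfloor+1$ half-open intervals of length $1/4$. By Theorem 8, treating $s<16$ and $s\ge16$ separately, $b$ is small with probability at most $1/2$.

Suppose the choice is not spreading, so that some such $y$ has more than $3B/4$ small indices. Consider the polyhedron of all $y'$ for which $\operatorname{sign}(y_j)y'_j\ge1/4$ for every $j$ and those same indices are small. It is nonempty and contains no line, so it has a vertex $y^*$. This vertex is the unique solution of some $r$ of the $2r+2B$ equations

$$y'_j=\pm\tfrac14,\qquad\sum_{j\in I_b}y'_j=\pm\sqrt{|J_b|}/32.$$

Fix the indices and signs of $r$ such equations, and condition on the at most $r$ sets $I_b$ appearing in them. Suppose they have a unique solution $y^*$, with all $|y_j^*|\ge1/4$. Then the remaining indices are small for $y^*$ independently, each with probability at most $1/2$. By Hoeffding's inequality, more than $3B/4-r\ge5B/8$ of them are small with probability at most $e^{-B/32}$.

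The choice therefore fails with probability at most

$$\binom{2r+2B}{r}e^{-B/32}\le(4eB/r)^re^{-B/32}<1,$$

since $\ln(4ex)<x/32$ for $x\ge256$. □

### 4.2 Tables Built from Triples of Attributes

We use the three cyclic orders of ternary words introduced by Newman et al. [17], and the martingale that Franks [8] found in them. We add two things. Unequal row multiplicities force an error at every node of the ternary tree, for every sample. Spreading selections make the contributions of different triples accumulate. Put $c_1=2^{-16}$.

**Theorem 19.** *Let $k,r,L,G$ be positive integers with $3^Lr\le k$ and $3G\le d$. Let $s_1,\dots,s_G$ be divisors of $r$ such that either $G=r=1$ or $\sum_g1/s_g\ge256$. If*

$$c_1^2s_gL>(kt_{3g})^2\quad\text{for all }g\le G,$$

*then there is a $k$-resistant table.*

*Proof.* *The rows.* Any set of at least $\nu_L=(3^{L+1}-1)/2$ rows can be labelled by words in $\{0,1,2\}^L$ so that every word is used and the following holds:

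> For each word $p$ of length less than $L$, exactly one more row has a label starting with $p0$ than with $p1$.

This is clear for $L=0$. For $L\ge1$, note that $\nu_L=3\nu_{L-1}+1$. Give the first letter 0 to $\nu_{L-1}+1$ rows, the first letter 1 to $\nu_{L-1}$ rows, and the first letter 2 to the rest, and continue by induction.

Since $r\nu_L\le2k$, we may divide $N=2k$ rows into $r$ groups and label each group in this way.

*The attributes.* For each $g$, partition the group numbers $\{1,\dots,r\}$ into $r/s_g$ *blocks* of size $s_g$. List the blocks for all $g$ as $J_1,\dots,J_B$. Either $B=r=1$ or $B\ge256r$, so we may fix a spreading choice $(I_b)$.

For $\alpha\in\{0,1,2\}$, let $z+\alpha$ be the word obtained by adding $\alpha$ to each letter of $z$ modulo 3. Define attribute $3g-\alpha$ as follows. If a row has label $z$, and its group lies in $I_b$ for a block $b$ of the $g$-th partition, then its value is $(b,z+\alpha)$. These values are ordered lexicographically. All other rows share one larger value. The domain consists of the values that occur, so

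$$m_{3g-\alpha}-1\le3^Lr/s_g.\tag{4}$$

*Forced errors.* Take a sample of size $\mu\in(k/2,k]$, with error $\sigma$. Let $\sigma_j(p)$ be the sum of $\sigma$ over the rows of group $j$ whose labels start with $p$. For $p$ of length less than $L$, the number $y_j(p)=\sigma_j(p1)-\sigma_j(p0)$ is an integer plus $\mu/(2k)$. Hence

$$|y_j(p)|\ge1/4\quad\text{for all }j.\tag{5}$$

*Summing over a triple.* Let $b$ be a block of the $g$-th partition with $I_b\ne\emptyset$. In attribute $3g-\alpha$, let $H_\alpha(b,z)$ be the sum of $\sigma$ over the rows with value below $(b,z+\alpha)$, plus half its sum over the rows with that value. Put $Y_b(z)=\sum_\alpha H_\alpha(b,z)$. If $I_b=\emptyset$, put $Y_b=0$.

Each $H_\alpha(b,z)$ is the average of two consecutive prefix sums, and the empty and full prefixes have sum zero. So (4) gives

$$\sum_{b}\sum_z|Y_b(z)|\le\frac{3^Lr}{s_g}\sum_{\alpha}\|D_{3g-\alpha}\sigma\|_1,\tag{6}$$

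where $b$ ranges over the $r/s_g$ blocks of the $g$-th partition.

Consider the coefficient of a row in $Y_b(z)$. If its group is not in $I_b$, the coefficient does not depend on $z$. Otherwise, let $z'$ be its label. If $z'=z$, the coefficient is $3/2$. If the two words first differ at position $i$, then $z'+\alpha$ precedes $z+\alpha$ for two values of $\alpha$ when $z_i'\equiv z_i-1$, and for one value when $z_i'\equiv z_i+1$. Write $p_i=z_1\cdots z_{i-1}$, and let $z_i^\pm$ be the letter $z_i\pm1$ modulo 3. Then

$$Y_b(z)=A_b+\frac12\sum_{i=1}^L\ \sum_{j\in I_b}\big(\sigma_j(p_iz_i^-)-\sigma_j(p_iz_i^+)\big),\tag{7}$$

where $A_b$ does not depend on $z$.

*The martingale.* Choose $b\in\{1,\dots,B\}$ and $z\in\{0,1,2\}^L$ uniformly and independently. Given $b$ and $p_i$, the $i$-th term of (7) has mean zero over $z_i$. Thus the partial sums of (7), divided by $\sqrt{|J_b|}$, form a martingale $Z_0,\dots,Z_L$. When $z_i=2$,

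$$Z_i-Z_{i-1}=\frac1{2\sqrt{|J_b|}}\sum_{j\in I_b}y_j(p_i).$$

By (5) and the spreading property, $|Z_i-Z_{i-1}|>1/64$ with probability at least $\frac13\cdot\frac14$. The number of such $i$ is at most $L$ and has mean at least $L/12$. It therefore exceeds $L/24$ with probability at least $1/24$. Theorem 7 gives

$$\mathbb E|Z_L|\ge\frac{\sqrt{L/24}}{24\cdot64\sqrt e}\ge3c_1\sqrt L.$$

For some $g$, the same bound holds conditionally on $b$ belonging to the $g$-th partition. By (6), some $\alpha$ then satisfies

$$\|D_{3g-\alpha}\sigma\|_1\ge c_1\sqrt{s_gL}>kt_{3g}\ge\mu t_{3g-\alpha}.$$

So the sample is not $\mathbf t$-close. □

From now on, $R$ denotes the integer $8/c_1^2$.

**Proposition 20.** *If $k$ is a positive integer and $Rk$ violates (A) for $(t_3,\dots,t_d)$, there is a $k$-resistant table.*

*Proof.* Let (A) fail at $\ell$, with its sum running over $a=3,\dots,j$. Put

$$G=\lfloor j/3\rfloor,\qquad L=\lceil\ell/2\rceil,\qquad q_g=(kt_{3g}/c_1)^2.$$

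Note that $3^L\le2^{\ell+1}$. For $g\le G$ we have $Rkt_{3g}^2\le2^{1-\ell}$. Also $t_a\ge t_{3\lfloor a/3\rfloor}$, and each $g$ equals $\lfloor a/3\rfloor$ for at most three indices $a$. Hence

$$q_g\le2^{-\ell-2}k\qquad\text{and}\qquad\sum_{g=1}^G\frac\ell{q_g}>\frac{c_1^2R^2}3.$$

There are three cases.

(a) *$3^L>k$.* Then $(kt_1)^2\le k\cdot kt_3^2<2^{\ell+1}\cdot2^{1-\ell}/R<1/16$, and Proposition 16 applies.

(b) *$3^L\le k$ and $q_1<L$.* Apply Theorem 19 to the first triple alone, with $r=s_1=1$.

(c) *$q_1\ge L$.* Then all $q_g\ge L$. Let $s_g$ be the least power of two exceeding $q_g/L$, so that $s_g\le2q_g/L$. Let $r=\max_gs_g$. Then $3^Lr\le2^{\ell+1}\cdot2^{-\ell-1}k=k$, and

$$\sum_g\frac1{s_g}\ge\frac14\sum_g\frac\ell{q_g}>\frac{c_1^2R^2}{12}\ge256.$$

Since $s_gL>q_g$, Theorem 19 applies. □

### 4.3 Random Tables

Condition (B) corresponds to the range in which Spencer's theorem [19] governs discrepancy. Here the usual first-moment argument suffices.

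**Proposition 21.** *If $k$ is a positive integer and $Rk$ violates (B) for $(t_3,\dots,t_d)$, there is a $k$-resistant table.*

*Proof.* We first record a standard estimate for a sum $X$ of $n$ independent uniform signs:

$$\Pr[|X|>n\tau/4]\ge\tfrac3{16}e^{-n\tau^2}\qquad(0<\tau\le1).\tag{8}$$

If $n\tau^2\le4$, then $n\tau/4\le\sqrt n/2$, and the Paley–Zygmund inequality for $X^2$ gives $\Pr[|X|>\sqrt n/2]\ge3/16$. If $n\tau^2>4$, the same inequality for $e^{\tau X}$ gives

$$\Pr\big[e^{\tau X}>\tfrac12\cosh^n\tau\big]\ge\tfrac14(1+\tanh^2\tau)^{-n}\ge\tfrac14e^{-n\tau^2}.$$

Since $\ln\cosh\tau\ge0.43\tau^2$ on $[0,1]$, this event implies $\tau X>0.43n\tau^2-\ln2>n\tau^2/4$. This proves (8).

Now take $3k$ rows, with all sensitive values independent uniform bits. Fix a sample of size $\mu\le k$. We claim that attribute $a$ exceeds its budget with probability at least $\frac3{32}\exp(-300kt_a^2)$.

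Since $\sigma$ has sum zero, the distance in this attribute is $|\sum_i\sigma(i)\epsilon_i|/(2\mu)$ for independent uniform signs $\epsilon_i$. Choose $2k$ rows that the sample does not use. On them, $\sigma=-\mu/(3k)$. So the distance has the form $|X/(6k)+U|$, where $X$ is a sum of $2k$ signs and $U$ is symmetric and independent of $X$. It exceeds $t_a$ with probability at least $\frac12\Pr[|X|>6kt_a]$. If $t_a\le1/12$, the claim follows from (8) with $n=2k$ and $\tau=12t_a$.

If $1/12<t_a\le1/2$, consider the event that the lower value occurs in exactly the rows used by the sample. It has probability $2^{-3k}\ge\exp(-300kt_a^2)$, and it makes the distance at least $2/3$. This proves the claim.

The attributes are independent, $R\ge300$, and $\sum_a\exp(-Rkt_a^2)>Rk$. So the sample is $\mathbf t$-close with probability at most $\exp(-3Rk/32)\le e^{-3k}$. There are at most $\binom{4k}k<e^{3k}$ samples of size at most $k$. Hence some table is $k$-resistant. □

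### 4.4 The Guaranteed Class Size

We can now combine the two directions.

**Theorem 22.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$ and $0<t_1\le\dots\le t_d\le1/2$,*

$$c\max\{1/t_1,\kappa(t_3,\dots,t_d)\}\le K(\mathbf t)\le C\max\{1/t_1,\kappa(t_2,\dots,t_d)\}.$$

*There are arbitrarily large tables in which the size of every $\mathbf t$-close class is at least the left-hand side. Moreover:*

1. *If $d\le2$, then $1/(4t_1)\le K(\mathbf t)\le2\lceil4/t_1\rceil$.*
2. *If $d\ge3$, the two sides differ by a factor $O\big(\min\{(t_3/t_2)^2,\sqrt{\log(1/t_2)}\}\big)$.*
3. *If all budgets equal $t$, then $K(\mathbf t)$ has the order given in (1).*

*Proof.* The upper bounds follow from Theorem 14 with the least permitted $k$. A table with fewer than $k$ rows is left as one class.

Proposition 16, with $k=\lceil1/(4t_1)\rceil-1$, gives tables whose $\mathbf t$-close classes all have at least $1/(4t_1)$ rows. Next put $\kappa'=\kappa(t_3,\dots,t_d)$ and $k=\lfloor(\kappa'-1)/R\rfloor$. If $k\ge1$, then $Rk$ is not adequate for $(t_3,\dots,t_d)$. Proposition 20 or 21 then gives tables whose $\mathbf t$-close classes all have at least $k+1\ge\kappa'/R$ rows. In either argument, the bound is trivial if $k=0$. Taking the tables for the larger bound proves the lower bound, and part 1 follows as well.

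For part 2, Proposition 4 gives

$$\kappa(t_2,\dots,t_d)\le2\max\{\kappa(t_2),\kappa'\}\qquad\text{and}\qquad\kappa(t_2)\le\lceil(t_3/t_2)^2\kappa'\rceil.$$

Proposition 5 gives $\kappa(t_2)\le C\sqrt{\log(1/t_2)}/t_2\le C\sqrt{\log(1/t_2)}/t_1$. These inequalities yield both bounds on the ratio.

For part 3, the case $d\le2$ is part 1. If $d\ge3$, both $d-1$ and $d-2$ are within a factor 3 of $d$. By Proposition 5, both values of $\kappa$ have order $\varphi(dt^2)/t^2$, which is at least $1/t$. This is (1). □

## 5 Conclusions

Every table with numerical sensitive attributes can be divided, in polynomially many real arithmetic operations, into t-close classes whose size is bounded in terms of the budgets alone. For budgets at most $1/2$, our bound has the best possible order when there are at most two attributes, or when the second and third smallest budgets are comparable. With a common budget $t$, a second attribute costs only a constant factor in class size, whereas a third costs a factor of order $\sqrt{\log(1/t)}$.

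One range remains open. When $t_2$ is much smaller than $t_3$, our bounds may differ by a factor of order $\sqrt{\log(1/t_2)}$. Our constants for three or more attributes are also large, and we have not tried to reduce them.

Finally, the method does not look at quasi identifiers. It can be run inside the classes of a method that does: by the triangle inequality, it refines any $\mathbf t'$-close partition into a $(\mathbf t'+\mathbf t)$-close one that obeys our upper bound on class size. Using quasi identifiers to guide the halvings themselves is a natural next step.
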